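# Polynomial-Time Posterior Sampling for Nondegenerate Jump Markov Linear Systems on Their Own Data, and Hardness at Every Other Temperature

Claude

*Autonomous unpublished manuscript*

***Abstract*—The posterior distribution of a jump Markov linear system has a number of components that is exponential in the data length $T$. We determine when this prevents state estimation, for a fixed model with nondegenerate noise and observations generated by that model.**

**We first prove that, for every such model and every input sequence, a randomly pruned bank of Kalman filters samples the smoothing distribution to expected total variation error $\varepsilon$ in time polynomial in $T$ and $1/\varepsilon$. The exponent depends on the model. No stability, detectability, ergodicity or identifiability is assumed. Conditional mean estimates follow, with an error that is small relative to the posterior spread.**

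**We then prove that this is a property of temperature one alone. For every finite inverse temperature $\beta\neq1$ there is a fixed, mean-square stable model with an irreducible mode chain whose tempered posterior cannot be sampled in polynomial time for all inputs from a finite alphabet, unless NP = RP. The data are again generated by the model. In the same sense there is a model whose joint and marginal maximum *a posteriori* (MAP) sequences cannot be approximated within a factor $\exp(T^{1-\alpha})$ in posterior probability, for any prescribed $\alpha\in(0,1)$.**

## I. Introduction

Consider the jump Markov linear system

$$x_t=A(r_t)x_{t-1}+B(r_t)v_t+F(r_t)u_t, \tag{1}$$

$$y_t=C(r_t)x_t+D(r_t)w_t+G(r_t)u_t, \tag{2}$$

where

| | |
|---|---|
| $r_t$ | hidden Markov chain of modes in $\{1,\dots,s\}$; |
| $x_t\in\mathbb R^{n_x}$ | hidden continuous state; |
| $y_t$ | observation; |
| $u_t$ | known input; |
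| $v_t,\ w_t$ | independent standard Gaussian white noises. |

Write $\boldsymbol y=y_{1:T}$, $\boldsymbol x=x_{0:T}$ and $\boldsymbol r=r_{1:T}$. Three estimates are commonly sought:

- the conditional means of the modes and states;
- the joint MAP estimate of $(\boldsymbol x,\boldsymbol r)$;
- the marginal MAP estimate of $\boldsymbol r$.

Direct evaluation of any of them takes $s^T$ Kalman filters. Classical approximations merge or discard filters [5], [21]. Doucet, Logothetis and Krishnamurthy [1] proposed a data augmentation sampler for the first estimate and annealing algorithms for the other two. All three cost $O(T)$ per iteration and converge in the limit. The number of iterations was left open [1, Remark 3.3], and with it the question of whether the exponential cost can really be avoided.

We answer this question for data that come from the model. For conditional means the cost can be avoided in every nondegenerate model. For the MAP estimates it cannot be reduced to a polynomial in general, unless NP = RP. The same obstruction appears at each temperature other than one, whether higher or lower.

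The algorithm in our positive result is not new. It is the Rao–Blackwellized particle filter, or mixture Kalman filter [2], [8], [10], which also underlies the particle Markov chain methods of [23]. Earlier long-horizon bounds for particle methods assume strong mixing [7], uniform bounds on weights [14], drift conditions [22], or stationary observations [9]. The closest result known to us is that of Lindsten, Douc and Moulines [17]. They show that polynomially many particles suffice for particle Gibbs in stationary models that satisfy moment conditions. The systems treated here may diverge exponentially, may have modes in which nothing is observed, and need not forget their initial condition.

On the negative side, Lerner and Parr [16] proved that approximate inference in conditionally Gaussian networks is NP-hard. There the network is part of the problem instance and the evidence is arbitrary. Finding the most probable output of a hidden Markov model is likewise hard when the model is part of the instance [18]. Our models are fixed and our observations are typical. The result complements the algorithms of [4], [12] for related mixed-integer quadratic programs with well-conditioned banded Hessians.

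The proofs borrow several ideas. The auxiliary law in Appendix A is the extended target of particle Markov chain Monte Carlo [3], averaged over the data. Lemma 3.3 uses a Jensen step from channel resolvability [13]. Dimension-reducing switching sequences are familiar in observability theory [20]. Encoding computations in matrix products goes back to Paterson [19]. The special role of temperature one is known in statistical physics as the Nishimori condition [15].

*Main Results:* The paper is organized as follows.

- Section II states the model assumptions and the estimation problems.
- Section III treats temperature one. Theorem 3.1 bounds the error of the particle filter on model-generated data for every nondegenerate model. Corollary 3.1 gives the conditional means.
- Section IV treats all other temperatures. Theorem 4.1 constructs, for each of them, a model that is hard on its own data for suitable inputs.
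- Section V applies Theorem 3.1 to the examples of [1] and to tracking.

## II. Problem Formulation

### A. Signal Model

The mode chain has initial probabilities $p_i$ and transition probabilities $p_{ij}$. It may be reducible or periodic. The initial state is Gaussian with covariance $P_0$. The chain, the initial state and the noises are independent. A *word* is a sequence of modes $\sigma=(i_0,\dots,i_k)$ whose $k$ transitions all have positive probability.

*Assumption 2.1—Nondegenerate Noise:* $D(i)D(i)'>0$ for all $i$. There is also a $k_0$ such that, along every word with $k_0$ transitions, the noises $v$ drive the state in all directions:

$$\sum_{j=1}^{k_0}\Phi_jB(i_j)B(i_j)'\Phi_j'>0,\qquad \Phi_j=A(i_{k_0})\cdots A(i_{j+1}).$$

The standing assumption $B(i)B(i)'>0$ of [1] is the case $k_0=1$.

*Notation:* We write $f$ for densities under the model, $\|\cdot\|_{\rm TV}$ for total variation distance (at most one), and KL for relative entropy. Vector norms are Euclidean. The constant $c$ may change from line to line. It never depends on $T$ or on the input.

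### B. Estimation Objectives

The model is fixed and known. An algorithm receives $u_{1:T}$ and observations $\boldsymbol y$ generated by (1), (2) with this input. Its error is averaged over $\boldsymbol y$ and over its own randomness, and must be small for every input.

For $0<\beta<\infty$ define

$$\pi_\beta(\boldsymbol r)\propto f(\boldsymbol r|\boldsymbol y)^\beta,\qquad \bar\pi_\beta(\boldsymbol r)\propto\int f(\boldsymbol x,\boldsymbol r|\boldsymbol y)^\beta\,d\boldsymbol x. \tag{3}$$

The second is defined when $P_0>0$ and all $B(i)B(i)'>0$. These are the invariant mode distributions of Algorithms III and II of [1] at temperature $1/\beta$. We consider three problems.

1) $\beta=1$: sample the posterior and estimate conditional means.
2) $\beta\ne1$: sample $\pi_\beta$ or $\bar\pi_\beta$.
3) $\beta=\infty$: approximately maximize $f(\boldsymbol r|\boldsymbol y)$ or $f(\boldsymbol x,\boldsymbol r|\boldsymbol y)$.

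## III. Conditional Mean Estimation

### A. The Sampling Algorithm

> **Algorithm I: Rao–Blackwellized particle filter with $N\ge2$ particles**
>
> 1. **Initialization:** Let $\Xi_0$ consist of $N$ empty mode paths.
> 2. **Iteration:** For $t=1,\dots,T$:
>    - Extend each path $\rho$ of $\Xi_{t-1}$ by each mode $i$. Using the Kalman filter of $\rho$, give the extension the weight $N^{-1}f(r_t=i,\,y_t\mid r_{1:t-1}=\rho,\,y_{1:t-1})$.
>    - Let $\hat f_t$ be the sum of the weights. Let $W_t$ be the normalized distribution on the extended paths.
>    - If $t<T$, let $\Xi_t$ consist of $N$ independent draws from $W_t$.
> 3. **Output:** Draw $\boldsymbol r$ from $W_T$. Then draw $\boldsymbol x$ from $f(\boldsymbol x|\boldsymbol y,\boldsymbol r)$ by backward sampling [6].

One run uses $O(sNT)$ Kalman updates.

### B. Convergence of the Algorithm

For a word $\sigma=(i_0,\dots,i_k)$ put $\Phi_\sigma=A(i_k)\cdots A(i_1)$. Let $O_\sigma$ stack the matrices $C(i_j)A(i_j)\cdots A(i_1)$ for $j=0,\dots,k$. The unobservable subspace of mode $i$ is

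$$\mathcal N_i=\bigcap_{\sigma:\ i_0=i}\ker O_\sigma .$$

Let $\Pi_i$ be the orthogonal projection onto $\mathcal N_i^\perp$. We call $z_t=\Pi_{r_t}x_t$ the *observable state*. Since $\mathcal N_i\subset\ker C(i)$, and $A(j)\mathcal N_i\subset\mathcal N_j$ whenever $p_{ij}>0$,

$$z_t=\Pi_{r_t}\big(A(r_t)z_{t-1}+B(r_t)v_t+F(r_t)u_t\big),\qquad C(r_t)x_t=C(r_t)z_t \tag{4}$$

for $t\ge2$. For a path $\rho$ of length $t$, let $\nu_\rho$ be the law of $(r_t,z_t)$ given $r_{1:t}=\rho$ and $y_{1:t}$. The Kalman filter of $\rho$ computes it.

Call $\sigma$ *reconstructing* if $\Phi_\sigma\ker O_\sigma\subset\mathcal N_{i_k}$. In the absence of noise, the outputs along such a word determine the observable state at its end.

*Theorem 3.1—Polynomial Complexity for Every Model:* Let Assumption 2.1 hold and let $\boldsymbol y$ be generated by the model. There are $c,\gamma>0$, depending only on the matrices $A,B,C,D$ and $[p_{ij}]$, such that for all $T$, $N$ and inputs, each of the following is at most

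$$\delta=\big(c\,T N^{-\gamma}\big)^{1/2}.$$

a) *Smoothing:* $\mathbb E\,\|\hat\pi(\cdot|\boldsymbol y)-f(\boldsymbol x,\boldsymbol r|\boldsymbol y)\|_{\rm TV}$, where $\hat\pi(\cdot|\boldsymbol y)$ is the law of the output of Algorithm I given $\boldsymbol y$.

b) *Likelihood:* $\mathbb E\,\big|\hat f_1\cdots\hat f_T/f(\boldsymbol y)-1\big|$.

c) *Filtering:* $\mathbb E\,\big\|\sum_\rho W_T(\rho)\nu_\rho-f(r_T,z_T|\boldsymbol y)\big\|_{\rm TV}$.

If, for some $k$, every word with $k$ transitions is reconstructing, one may take

$$\delta=\big(c\,T(\ln N)^{n_x/2}/N\big)^{1/2}. \tag{5}$$

*Proof:* See Appendix E.

Thus $N=\lceil(cT/\varepsilon^2)^{1/\gamma}\rceil$ particles give error $\varepsilon$. The algorithm is recursive, so b) and c) hold at every intermediate time as well.

*Corollary 3.1—Conditional Means:* Under the hypotheses of Theorem 3.1, a number of operations polynomial in $T$ and $1/\varepsilon$ yields estimates such that, with probability at least $1-\varepsilon$, for all $t$,

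$$\sum_i\big|\hat p_t(i)-\Pr\{r_t=i|\boldsymbol y\}\big|^2\le\varepsilon,\qquad \big|\hat x_t-\mathbb E[x_t|\boldsymbol y]\big|^2\le\varepsilon\operatorname{tr}\operatorname{Cov}(x_t|\boldsymbol y).$$

In particular, the posterior mean-square error of $\hat x_t$ is then at most $1+\varepsilon$ times the minimum.

*Proof:* Make $M=\lceil4T/\varepsilon^2\rceil$ independent runs with $\delta\le\varepsilon/(2M)$. Average the indicators of $r_t^{(j)}=i$ and the Kalman smoother outputs $\mathbb E[x_t|\boldsymbol y,\boldsymbol r^{(j)}]$. By a), the runs can be coupled to exact posterior samples except with probability $\varepsilon/2$. For exact samples, Markov's inequality bounds the failure probability of each of the $2T$ inequalities by $1/(M\varepsilon)$. ∎

*Remark 3.1:* For rational parameters and inputs, the mode sampler also runs in polynomial time on a Turing machine. Indeed, $\operatorname{Cov}(y_{1:t}|r_{1:t})$ is bounded below, so the gradient of $\ln f(y_{1:t}|r_{1:t})$ in $y_{1:t}$ is $O(|y_{1:t}|+|\mathbb E[y_{1:t}|r_{1:t}]|)$. With probability $1-\varepsilon$ this is at most $e^{O(T)}(1+\max_t|u_t|)/\varepsilon$ for all paths. Polynomially many digits of $\boldsymbol y$ therefore determine all weights to relative error $\varepsilon/(NT)$. The exact and rounded runs can then be coupled with failure probability $O(\varepsilon)$.

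The proof of Theorem 3.1 rests on four lemmas. The first two show that the filters which matter occupy a set of polynomial volume, however large the state has become.

*Lemma 3.1:* There are $k\ge k_0$ and $q>0$ such that, from every mode, the next $k$ transitions form a reconstructing word with probability at least $q$. In the case of (5) one may take $q=1$.

*Proof:* See Appendix B.

*Lemma 3.2:* There is a $c$ with the following property. For all $t$, all integers $\ell\ge1$ and all $R\ge1$, there is a measure $\bar\nu_t$, determined by $y_{1:t}$ and the input, of mass at most $e^{c\ell}R^{n_x}$, such that under the model

$$\Pr\{\nu_{r_{1:t}}\not\le\bar\nu_t\}\le(1-q)^\ell+2n_xe^{-R^2/2}.$$

*Proof:* See Appendix C.

*Lemma 3.3:* Let $W$ be a distribution on at most $sN$ points $\rho$. Let $\nu_\rho$ be probability measures and $\nu=\sum W(\rho)\nu_\rho$. Let $\bar\nu$ have mass $V$, and put $b=W\{\rho:\nu_\rho\not\le\bar\nu\}$. If $\rho^1,\dots,\rho^N$ are independent draws from $W$, then

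$$\mathbb E\,\mathrm{KL}\Big(\frac1N\sum_j\nu_{\rho^j}\,\Big\|\,\nu\Big)\le\frac VN+\sqrt{sb}.$$

*Proof:* See Appendix D.

The last lemma replaces filter stability. It shows that resampling errors add up without amplification. We compare two laws on $(\boldsymbol y,\Xi_{1:T-1},\zeta)$.

- Under $\mathbb P$, the pair $\boldsymbol y$ and $\zeta=(r_T,z_T)$ comes from the model, and Algorithm I is run on $\boldsymbol y$.
- Under $\mathbb Q$, the algorithm generates its own data. Each $y_t$ is drawn from $\hat f_t$, which is a probability density in $y_t$. Resampling is unchanged. Finally $\zeta$ is drawn from $\sum_\rho W_T(\rho)\nu_\rho$.

*Lemma 3.4:* Under $\mathbb Q$, the observations $y_{1:t}$ together with a draw from $W_t$ have the model law of $(y_{1:t},r_{1:t})$. Moreover,

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\sum_{t=1}^{T-1}\mathbb E_{\mathbb Q}\,\mathrm{KL}\Big(\frac1N\sum_{\rho\in\Xi_t}\nu_\rho\,\Big\|\sum_\rho W_t(\rho)\nu_\rho\Big), \tag{6}$$

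where the members of $\Xi_t$ are counted with multiplicity.

*Proof:* See Appendix A.

## IV. Tempered and Maximum *A Posteriori* Estimation

### A. Hardness at Every Other Temperature

In this section an algorithm is a randomized polynomial-time Turing machine. It receives the input and the observations, the latter rounded to polynomially many digits. A model is *mean-square stable* if the second moments of $x_t=A(r_t)x_{t-1}$ decay exponentially.

*Theorem 4.1:* Fix $\beta\in(0,\infty]$ with $\beta\ne1$, and $\alpha\in(0,1)$. There is a mean-square stable model with rational parameters, an irreducible aperiodic mode chain, and $B(i)$, $D(i)$, $P_0$ equal to identity matrices, which has the following property.

Suppose that an algorithm performs one of the tasks below on model-generated data, for every $T$ and every input sequence of coordinate unit vectors. Then NP = RP.

a) For $\beta<\infty$: sample $\pi_\beta$ with expected total variation error at most $1/2$. Alternatively, do so for $\bar\pi_\beta$.

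b) For $\beta=\infty$: with probability at least $1/2$, find a point at which $f(\boldsymbol r|\boldsymbol y)$ is at least $\exp(-T^{1-\alpha})$ times its maximum. Alternatively, do so for $f(\boldsymbol x,\boldsymbol r|\boldsymbol y)$.

*Proof:* See Appendix J.

Together with Theorem 3.1 and Remark 3.1, this gives a dichotomy.

*Corollary 4.1:* Assume NP $\ne$ RP and let $0<\beta<\infty$. The task of sampling $\pi_\beta$ in a) can be performed for every rational model satisfying Assumption 2.1 if and only if $\beta=1$.

*Remark 4.1:* Part b) covers every polynomial-time implementation of the annealing algorithms of [1], whatever its cooling schedule. Part a) shows that even heating the posterior can make it intractable.

*Remark 4.2:* At temperature one, a sampled path has the law of the true path. By Lemma 3.1 it rarely hides the observable state for much longer than $\ln T$ steps. At other temperatures the weight can move to paths that hide the state for order $T$ steps. Such paths can carry out a computation.

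### B. Construction of the Model

We reduce from PARTITION, which is NP-complete [11]: given integers in binary, choose signs that make their sum zero.

Let $\Sigma=\{0,1,+,-,\#\}$. A *block* is a string over $\Sigma$ that ends with its only $\#$. Each sign in a block applies to the binary number written since the previous sign, an empty number being zero. The block is *balanced* if these signed numbers sum to zero. Fix an integer $k\ge2$ with $(k+1)\alpha>1$.

*Lemma 4.1:* There are integer matrices $M_\sigma$ $(\sigma\in\Sigma)$, an integer vector $\lambda$ and an integer $\Gamma\ge2$ with the following properties. For a nonempty string $\mathsf w=\sigma_1\cdots\sigma_l$ put

$$\mathcal E(\mathsf w)=\lambda'M_{\sigma_l}\cdots M_{\sigma_1}e_1,\qquad V_0(\mathsf w)=1+|\lambda|^2+\sum_{j=0}^l|\lambda'M_{\sigma_l}\cdots M_{\sigma_{j+1}}|^2,$$

where $e_1$ is the first unit vector. Then $V_0(\mathsf w)\le\Gamma^l$. Also, $\mathcal E(\mathsf w)=0$ if and only if $\mathsf w$ consists of $|\mathsf b|^k$ copies of one balanced block $\mathsf b$. In that case $\ln V_0(\mathsf w)=O(|\mathsf b|)$.

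*Proof:* See Appendix F.

*Dynamics.* The state is $x_t=(\xi_t,h_t)$ with $h_t$ scalar, and $x_0\sim\mathcal N(0,I)$. There are nine types of mode. Unit noise is added to each update in the table. The first mode is drawn as a successor of rest.

| type | $\xi_t$ | $h_t$ | successor, probability $1-\epsilon$ | successor, probability $\epsilon$ |
|---|---|---|---|---|
| rest | $0$ | $0$ | rest | charge |
| charge | $e_1e_1'\xi_{t-1}+ge_1$ | $h_{t-1}+g$ | amplify | charge |
| amplify | $\Gamma e_1e_1'\xi_{t-1}$ | $h_{t-1}$ | uniform letter | amplify |
| letter $\sigma\in\Sigma$ | $M_\sigma\xi_{t-1}$ | $h_{t-1}-g$ | test | uniform letter |
| test | $\xi_{t-1}$ | $h_{t-1}$ | rest | rest |

Types other than rest are *active*. A maximal run of active steps is an *excursion*.

*Observations.* The input is one of seven unit vectors, called *instructions*: charge, amplify, 0, 1, sign, $\#$ and stop. The letters $+$ and $-$ match the instruction "sign". The test type matches no instruction. Every other active type matches the instruction of its own name. Let $\chi_t=1$ if $r_t$ is active and does not match $u_t$, and $\chi_t=0$ otherwise. There are three outputs with unit noise:

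$$y_{t,1}=g\chi_t+w_{t,1},\qquad (y_{t,2},y_{t,3})=1\{r_t=\text{test}\}\,(\lambda'\xi_t,\,h_t)+(w_{t,2},w_{t,3}).$$

Since $u_t$ is a unit vector, the offsets have the form $F(r_t)u_t$ and $G(r_t)u_t$.

*Copies.* If $\beta>1$, replace the rest type by $K$ identical modes. If $\beta<1$, do this for each active type. Transition probabilities are divided equally among copies, so the law of the data is unchanged. Put $\kappa=|1-1/\beta|\ln K$.

*Constants.* Set $\eta=10^{-5}$. Choose a small rational $\epsilon$, then a large integer $g$, and then $K$ so that

$$g^2/5\le\kappa\le g^2/4. \tag{7}$$

The required sizes of $\epsilon$ and $g$ appear in the proofs. They do not depend on the PARTITION instance.

*Input.* Write the instance as instructions: each number in binary followed by "sign", and $\#$ at the end. Prefix "sign" instructions and then zeros, in numbers differing by at most one, to reach a prime length $n$ at least six times the original length. This only adds zero summands and leading zeros. In the resulting string $\bar{\mathsf b}$, no instruction fills more than $2/3$ of the positions. Put $m=n^k$, $L=nm$ and $T=4L$. The input is

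$$\text{charge}^L\ \ \text{amplify}^L\ \ \bar{\mathsf b}^{\,m}\ \ \text{stop}^L. \tag{8}$$

We take $n$ large. Constants in $O(\cdot)$ depend only on the model and on $\beta$.

### C. Analysis of the Construction

From now on $\boldsymbol r$ denotes a path of types. Consider a completed excursion with $l_1$ charge steps, $l_2$ amplify steps and a string $\mathsf w$ of $l_3$ letters. Its length is $l=l_1+l_2+l_3+1$. Given $\boldsymbol r$, its two test outputs are Gaussian with

$$\mu_2=g\,l_1\Gamma^{l_2}\mathcal E(\mathsf w),\qquad V_0(\mathsf w)\le V_2\le\math8E(\mathsf w)^2\,\Gamma^{2l_2}(l_1+2)+V_0(\mathsf w), \tag{9}$$

$$\mu_3=g(l_1-l_3),\qquad V_3=l+2. \tag{10}$$

In the upper bound of (9), the factor multiplying $\Gamma^{2l_2}(l_1+2)$ is $\mathcal E(\mathsf w)^2$. To obtain it, note that the first coordinate of $\xi$ has mean $gl_1$ and variance $l_1+1$ after charging. Noise added at the amplify steps before the last contributes at most $\Gamma^{2l_2}$ to its amplified variance. All later noise contributes exactly $V_0(\mathsf w)$ to the output variance.

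Rest erases the state, so all scalar outputs are independent given $\boldsymbol r$.

Let $Q$ be the squared Mahalanobis distance of $\boldsymbol y$ given the modes, and let $\Delta$ be the determinant of its conditional covariance. Since the noise covariances do not depend on the modes,

$$f(\boldsymbol y|\boldsymbol r)\propto e^{-Q/2}\Delta^{-1/2},\quad \max_{\boldsymbol x}f(\boldsymbol x,\boldsymbol y|\boldsymbol r)\propto e^{-Q/2},\quad \int f(\boldsymbol x,\boldsymbol y|\boldsymbol r)^\beta d\boldsymbol x\propto e^{-\beta Q/2}\Delta^{-1/2}.$$

Summing over copies contributes a factor $K^{1-\beta}$ for each step of a copied type. Let $p(\boldsymbol r)$ be the prior of the path of types and $l_0(\boldsymbol r)$ its number of rest steps. Then both distributions in (3) give $\boldsymbol r$ a weight proportional to $e^{-\beta H(\boldsymbol r)}$, where

$$\begin{aligned}H(\boldsymbol r)={}&-\ln p(\boldsymbol r)+\kappa\,l_0(\boldsymbol r)+\sum_t\chi_t(\boldsymbol r)\,g\Big(\frac g2-y_{t,1}\Big)\\&+\sum_{t:\,r_t=\text{test}}\ \sum_{j=2,3}\Big[\frac{(y_{t,j}-\mu_j)^2}{2V_j}-\frac{y_{t,j}^2}2+\frac\theta2\ln V_j\Big].\end{aligned} \tag{11}$$

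Here $\theta=1$ for $\pi_\beta$ and $\theta=1/\beta$ for $\bar\pi_\beta$. For $\beta=\infty$, $H$ is the negative logarithm of the MAP objective up to a constant. The marginal objective has $\theta=1$. The joint objective, maximized over $\boldsymbol x$, has $\theta=0$.

Call a path *solving* if it contains a balanced block that matches $\bar{\mathsf b}$ letter by letter. The signs of that block solve the instance. The proof of Theorem 4.1 uses three more lemmas.

*Lemma 4.2:* The model is mean-square stable. For large $n$, with probability at least $0.9$, the data satisfy all of the following.

- (G1) $\sum_t|y_{t,1}|\le\eta gL$ and $\sum_t(y_{t,2}^2+y_{t,3}^2)\le\eta g^2L$.
- (G2) $\max_t|y_t|^2\le L^{1/4}$.
- (G3) On every arithmetic progression in $[1,T]$ with difference $n$ and at least $m/2$ terms, the average of $y_{t,1}$ is at most $g/4$.

*Proof:* See Appendix G.

In the next two lemmas, assume (G1)–(G3) and that the instance has a solution. Fix a balanced block $\mathsf b^\circ$ matching $\bar{\mathsf b}$. Call a path *regular* if it has a completed excursion with these properties:

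- it covers the times $(L,2L]$ and has $l_2\ge0.9L$;
- its letters are $m$ copies of a balanced block of length $n$;
- at least $0.9L$ of its letters occur in $(2L,3L]$.

*Lemma 4.3:* Every path that is not regular satisfies $H(\boldsymbol r)\ge\min H+\eta g^2L$.

*Proof:* See Appendix H.

*Lemma 4.4:* There is a map $\boldsymbol r\mapsto\boldsymbol r^*$, defined on regular paths that are not solving, which is at most $n5^n$-to-one and satisfies $H(\boldsymbol r^*)\le H(\boldsymbol r)-g^2m/6$.

*Proof:* See Appendix I.

## V. Applications

### A. Sparse Signals and Narrowband Interference

If $A$ and $C$ do not depend on the mode, every word with $n_x$ transitions is reconstructing by the Cayley–Hamilton theorem. This holds for both examples of [1, Sec. VI]. Each has a two-dimensional companion matrix $A$ and noise entering through the first coordinate, so Assumption 2.1 holds with $k_0=2$.

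By (5), a posterior sample with expected error $\varepsilon$ costs $O(T^2\varepsilon^{-2}\ln(2T/\varepsilon))$ Kalman updates. The interference model, with the coefficients $1.98$ and $-0.98$ printed in [1], has a pole at one. This does not affect the bound.

### B. Tracking with Maneuvers and Dropouts

Tracking models have mode-dependent dynamics with eigenvalues on the unit circle. A sensor that returns only noise is represented by a mode with $C(i)=0$. Such a system has no stationary law, and arbitrarily long words may reveal nothing about its continuous state. Under Assumption 2.1, Theorem 3.1 and Corollary 3.1 still apply, with a model-dependent exponent.

## VI. Conclusion

For a fixed model with nondegenerate noise, observed through its own data, posterior sampling and conditional mean estimation have polynomial complexity. Unless NP = RP, no such general statement holds at any other temperature or for either MAP estimate.

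The results have limits. The exponent $\gamma$ given by the proof may be very small, and nothing is claimed for arbitrary data or for dimensions that grow with $T$. The hard models have many modes, are not stable under arbitrary switching, and receive the hard instance through their input. We leave open the best exponent in Theorem 3.1 and whether hardness persists for a constant input.

## Appendix
## Proofs of Theorems and Lemmas

### A. Proof of Lemma 3.4

Let $\rho_j$ be a draw from $W_j$. We claim that for $0\le t<j\le T$, under $\mathbb Q$ and given $(y_{1:t},\Xi_{1:t})$, the pair $(y_{t+1:j},\rho_j)$ has law

$$\frac1N\sum_{\rho\in\Xi_t}f(y_{t+1:j},r_{1:j}\mid r_{1:t}=\rho,\ y_{1:t}). \tag{12}$$

For $j=t+1$ the density of the pair is $\hat f_jW_j$, which is (12) by the definition of the weights. In other words, $(y_j,\rho_j)$ can be generated by choosing a uniform member of $\Xi_{j-1}$ and running the model for one step. A uniform member of $\Xi_j$ has law $W_j$ given $(y_{1:j},\Xi_{1:j-1})$. The claim follows by induction on $j$.

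Taking $t=0$ proves the first assertion. It also shows that $(\boldsymbol y,\zeta)$ has the same law under $\mathbb P$ and $\mathbb Q$.

Put $Y_t=(y_{t+1:T},\zeta)$, and let $\Lambda_\rho$ be its model law given $r_{1:t}=\rho$ and $y_{1:t}$. By (12), its $\mathbb Q$-laws given $(y_{1:t},\Xi_{1:t})$ and given $(y_{1:t},\Xi_{1:t-1})$ are, respectively,

$$\hat\Lambda_t=\frac1N\sum_{\rho\in\Xi_t}\Lambda_\rho,\qquad\bar\Lambda_t=\sum_\rho W_t(\rho)\Lambda_\rho .$$

Now condition on $(\boldsymbol y,\zeta,\Xi_{1:t-1})$. Under $\mathbb P$, the array $\Xi_t$ has law $W_t^{\otimes N}$. Under $\mathbb Q$, Bayes' rule gives it the density $(d\hat\Lambda_t/d\bar\Lambda_t)(Y_t)$ with respect to $W_t^{\otimes N}$. Hence

$$\frac{d\mathbb Q}{d\mathbb P}=\prod_{t=1}^{T-1}\frac{d\hat\Lambda_t}{d\bar\Lambda_t}(Y_t),\qquad \mathrm{KL}(\mathbb Q\|\mathbb P)=\sum_{t=1}^{T-1}\mathbb E_{\mathbb Q}\,\mathrm{KL}(\hat\Lambda_t\|\bar\Lambda_t).$$

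By (4), $\Lambda_\rho$ is the image of $\nu_\rho$ under a Markov kernel that does not depend on $\rho$. The data processing inequality gives (6). ∎

### B. Proof of Lemma 3.1

Put $U_\sigma=\Phi_\sigma\ker O_\sigma$. If $\sigma$ ends at $i$ and $\tau$ starts at $i$, their concatenation satisfies

$$U_{\sigma\tau}=\Phi_\tau(U_\sigma\cap\ker O_\tau).$$

Suppose $U_\sigma\not\subset\mathcal N_i$. Then some $\tau$ has $U_\sigma\not\subset\ker O_\tau$, and so $\dim U_{\sigma\tau}<\dim U_\sigma$. Starting from any mode, at most $n_x$ such extensions produce a reconstructing word.

Every extension of a reconstructing word is reconstructing, because $\Phi_\tau\mathcal N_i$ lies in the unobservable subspace of the last mode of $\tau$. Choose one reconstructing word for each starting mode and extend them to a common number $k\ge k_0$ of transitions. Let $q$ be the least of their probabilities. If all words of some length are reconstructing, so are all longer words, and $q=1$ is valid. ∎

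### C. Proof of Lemma 3.2

If $t\le\ell k$, take $\bar\nu_t=\sum_\rho\nu_\rho$, which has mass at most $s^{\ell k}$. Assume $t>\ell k$.

*Lower bound on the covariance.* We have

$$\operatorname{Cov}(x_t|r_{1:t},y_{1:t})\ge\operatorname{Cov}(x_t|r_{1:t},y_{1:t},x_{t-k_0}).$$

The right side depends only on the last $k_0$ modes. Under its conditioning, the last $k_0$ process noises have a positive definite covariance, because $DD'>0$. By Assumption 2.1, $x_t$ is a surjective affine function of these noises. Both sides are therefore at least $c_0I$ for a constant $c_0>0$.

*Reconstruction.* Divide the last $\ell k$ transitions into $\ell$ consecutive words. By the Markov property, one of them is reconstructing except with probability $(1-q)^\ell$. Let $\sigma$ be the last such word, ending in mode $i$.

Since $\ker O_\sigma\subset\ker(\Pi_i\Phi_\sigma)$, there is a matrix $H_\sigma$ with $\Pi_i\Phi_\sigma=H_\sigma O_\sigma$. Thus the observable state at the end of $\sigma$ is the sum of three terms:

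- $H_\sigma$ applied to the observations along $\sigma$;
- a known function of the input;
- a linear function of the noises along $\sigma$.

There are finitely many such words, so the last term has bounded covariance. Propagating by (4) for at most $\ell k$ steps gives

$$z_t=\hat z+e.$$

Here $\hat z$ is determined by the input, $y_{1:t}$ and the last $\ell k+1$ modes. Given $r_{1:t}$, the error $e$ is centered Gaussian with covariance at most $a^2I$, where $a=e^{c\ell}$.

*The envelope.* Given $r_{1:t}$, the pair $(e,y_{1:t})$ is jointly Gaussian. Hence both $\operatorname{Cov}(e|r_{1:t},y_{1:t})$ and the covariance of $\mathbb E[e|r_{1:t},y_{1:t}]$ are at most $a^2I$. Except with probability $2n_xe^{-R^2/2}$, the filtered mean of $z_t$ is therefore within $aR\sqrt{n_x}$ of $\hat z$.

In that case the density of $\nu_{r_{1:t}}$ on $\{r_t\}\times\mathcal N_{r_t}^\perp$, a space of dimension $d\le n_x$, is at most

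$$(2\pi c_0)^{-d/2}\exp\Big(-\frac{(|z-\hat z|-aR\sqrt{n_x})_+^2}{2a^2}\Big).$$

This function has integral $O((aR)^{n_x})$. Let $\bar\nu_t$ be the sum of these measures over all choices of the last $\ell k+1$ modes for which $\hat z$ is defined. There are at most $s^{\ell k+1}$ choices. ∎

### D. Proof of Lemma 3.3

Choose densities $\phi_\rho=d\nu_\rho/d\nu$ with $\sum W(\rho)\phi_\rho\le1$ everywhere. By symmetry, the expectation to be bounded equals $\mathbb E\int\ln(N^{-1}\sum_j\phi_{\rho^j})\,d\nu_{\rho^1}$. Jensen's inequality in $\rho^2,\dots,\rho^N$ bounds this by

$$\sum_\rho W(\rho)\int\ln(1+\phi_\rho/N)\,d\nu_\rho .$$

The terms with $\nu_\rho\le\bar\nu$ sum to at most $N^{-1}\int\sum W(\rho)\phi_\rho\,d\bar\nu\le V/N$.

For the other terms, use $\phi_\rho\le1/W(\rho)$ and $\ln(1+x)\le\sqrt x$. They sum to at most $\sum\sqrt{W(\rho)/N}\le\sqrt{sb}$, by the Cauchy–Schwarz inequality. ∎

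### E. Proof of Theorem 3.1

Apply Lemma 3.3 to each term of (6), conditionally on $(y_{1:t},\Xi_{1:t-1})$, with the envelope of Lemma 3.2. By the first assertion of Lemma 3.4, the $\mathbb Q$-expectation of $b$ is the model probability bounded in Lemma 3.2. By concavity of the square root,

$$\frac1T\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac{e^{c\ell}R^{n_x}}N+\Big(s(1-q)^\ell+2sn_xe^{-R^2/2}\Big)^{1/2}.$$

Take $R=2\sqrt{\ln N}$. With $\ell=\lceil\ln N/(2c)\rceil$, the right side is $O(N^{-\gamma})$ for $\gamma=\min\{1/4,\,q/(4c)\}$. If $q=1$, take $\ell=1$ and obtain $O((\ln N)^{n_x/2}/N)$. After enlarging the constant in $\delta$, Pinsker's inequality gives $\|\mathbb Q-\mathbb P\|_{\rm TV}\le\delta/2$.

For a), apply the output step under both laws. Under $\mathbb Q$ it produces the model law of $(\boldsymbol y,\boldsymbol r,\boldsymbol x)$. Under $\mathbb P$ it produces $f(\boldsymbol y)\hat\pi(\cdot|\boldsymbol y)$. Their distance is the quantity in a), and is at most $\delta/2$.

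For b), the density of $\mathbb Q$ with respect to $\mathbb P$ on $(\boldsymbol y,\Xi_{1:T-1})$ is $\hat f_1\cdots\hat f_T/f(\boldsymbol y)$. The quantity in b) is twice the distance between these marginals.

For c), let $\mathbb P'$ generate $(\boldsymbol y,\Xi_{1:T-1})$ as under $\mathbb P$ and then draw $\zeta$ as under $\mathbb Q$. The quantity in c) equals $\|\mathbb P'-\mathbb P\|_{\rm TV}$. Both laws are within $\delta/2$ of $\mathbb Q$. ∎

### F. Proof of Lemma 4.1

Use integer registers $X,Z,U,U^-,J,J^-,Y$ and an accumulator $E$, all initially zero. The updates for each letter are simultaneous.

- A digit $\sigma$ sets $X\leftarrow2X+\sigma$.
- A sign sets $Z\leftarrow Z\pm X$ and $X\leftarrow0$.
- Each of these four letters also sets $J\leftarrow J+1$ and $U\leftarrow5U+j$, where $j\in\{1,2,3,4\}$ identifies the letter.
- The letter $\#$ sets $X,Z,U,J$ to zero, and sets

$$E\leftarrow E+Z^2+(U^-)^2(U+1-U^-)^2,\quad U^-\leftarrow U+1,\quad J^-\leftarrow J+1,\quad Y\leftarrow Y+1.$$

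The output is $E+J^2+(Y-(J^-)^k)^2$, a sum of squares. The register $U$ determines the letters of the current block, and $U^-=0$ only before the first $\#$. So the output vanishes exactly when the string ends in $\#$, its blocks are balanced and equal, and their number is the $k$th power of their length.

Form the vector consisting of all monomials of degree at most $2k$ in the seven registers, with the constant first, followed by $E$. The register updates are affine, and the increment of $E$ has degree four. Each letter therefore acts on this vector by an integer matrix $M_\sigma$. The initial vector is $e_1$, and the output is an integer linear functional $\lambda'$. The bound $V_0\le\Gamma^l$ holds for a large enough $\Gamma$.

Finally, $\lambda'M_{\sigma_l}\cdots M_{\sigma_{j+1}}$ lists the coefficients of the output as a polynomial in the values held after $j$ letters. Suppose the string consists of $n^k$ blocks of length $n$. All registers except $Y$ are overwritten at each $\#$, and cease to depend on those values after two such steps. They therefore remain affine functions of those values with coefficients $e^{O(n)}$. The register $Y$ is shifted by at most $n^k$, and $E$ receives at most $n^k$ increments. All coefficients are thus $e^{O(n)}$, and so is $V_0$. ∎

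### G. Proof of Lemma 4.2

From any type, four successive transitions from the $1-\epsilon$ column lead to rest. So the true path is active at time $t$ with probability at most $4\epsilon$, even given its history up to time $t-4$.

A run of $l$ active steps contains at most three transitions from that column. Its probability is at most $l^3\epsilon^{l-4}$. Since rest has $A=0$, this proves mean-square stability for small $\epsilon$.

An excursion of length $l\ge4$ ends at a given time with probability at most $l^2\epsilon^{l-3}$. By (9) and (10), the means and standard deviations of its test outputs are at most $g\Gamma_1^l$, where $\Gamma_1$ does not depend on $\epsilon$ or $g$. For small $\epsilon$ it follows that

$$\mathbb E|y_{t,1}|\le1+4\epsilon g,\qquad\mathbb E(y_{t,2}^2+y_{t,3}^2)\le2+c_1\epsilon g^2,\qquad\sup_t\mathbb E|y_t|^{10}<\infty,$$

with $c_1$ independent of $\epsilon$ and $g$.

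Take $\epsilon$ small and then $g$ large. Markov's inequality gives (G1) with probability at least $0.98$. It bounds the failure probability of (G2) by $O(TL^{-5/4})$.

For (G3), note that $y_{t,1}\le g\,1\{r_t\text{ active}\}+w_{t,1}$. On a fixed progression with $n\ge4$, Azuma's inequality shows that the active fraction exceeds $1/8$ with probability $e^{-\Omega(m)}$. The same bound holds for the event that the average noise exceeds $g/8$. There are at most $T^2$ progressions. ∎

### H. Proof of Lemma 4.3

Call $t$ a *defect* of $\boldsymbol r$ if $\chi_t=1$, or if $t\le3L$ and $r_t$ is rest. Let $d$ be the number of defects, and put

$$\Psi=g^{-2}\sum_{\text{tests}}\big(\mu_2^2/V_2+\mu_3^2/V_3\big).$$

Every active step after time $3L$ is a defect. By (7), therefore, $\kappa l_0+\frac12g^2\sum_t\chi_t\ge\kappa L+g^2d/5$. Since $V_j\ge1$, each bracket in (11) is at least $\mu_j^2/(4V_j)-y_{t,j}^2$. With (G1),

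$$H(\boldsymbol r)\ge\kappa L+g^2(d/5+\Psi/4-2\eta L).$$

Now consider the path

$$\text{charge}^L\ \text{amplify}^L\ (\mathsf b^\circ)^m\ \text{test}\ \text{rest}^{L-1}.$$

It has one mismatch, and $\mu_2=\mu_3=0$. Its value of $H$ is at most

$$\kappa L+\tfrac12g^2+\eta g^2L+T\ln(5/\epsilon)+\tfrac\theta2\big(L\ln\Gamma+\ln(T+2)\big)\le\kappa L+2\eta g^2L$$

for large $g$ and $n$. Consequently $H(\boldsymbol r)<\min H+\eta g^2L$ implies

$$d\le25\eta L,\qquad\Psi\le20\eta L. \tag{13}$$

We show that (13) implies regularity.

*One long excursion.* An unfinished excursion that starts by time $3L$ would have $L$ defects. So every excursion that starts by then is completed. By (10), (13) and the Cauchy–Schwarz inequality, the completed excursions satisfy

$$\sum|l_1-l_3|\le(2T\Psi)^{1/2}\le0.04L.$$

For each of them, let $a_1$ and $a_3$ count the charge steps and the letters that are not defects. These steps lie in $[1,L]$ and $(2L,3L]$, respectively. Each of $\sum a_1$ and $\sum a_3$ is at least $L-d$.

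An excursion with $a_1,a_3>0$ covers $(L,2L]$, so there is at most one. For every other excursion, $a_1+a_3=|a_1-a_3|$ is at most $|l_1-l_3|$ plus its number of defects. The others therefore contribute at most $0.04L+d$ in total.

Hence an excursion covering $(L,2L]$ exists and has $a_1,a_3\ge0.96L-2d\ge0.9L$. It also has $l_2\ge L-d\ge0.9L$ and $l_3\le L+d\le1.1L$.

*Its string passes the test.* We have $V_0(\mathsf w)\le\Gamma^{l_3}\le\Gamma^{2l_2}$. If the integer $\mathcal E(\mathsf w)$ were nonzero, (9) would give

$$\Psi\ge l_1^2/(l_1+3)\ge L/2,$$

contrary to (13). So $\mathsf w$ consists of $|\mathsf b|^k$ copies of a balanced block $\mathsf b$.

*The block has length $n$.* Put $n'=|\mathsf b|$. From $(n')^{k+1}=l_3\le1.1\,n^{k+1}$ we get $n'<2n$. If $n'\ne n$, the two lengths are coprime, because $n$ is prime.

Any $nn'$ consecutive letters within $(2L,3L]$ then pair each position of $\mathsf b$ once with each position of $\bar{\mathsf b}$. At least a third of these pairs are mismatches. There are at least $0.9L$ consecutive letters in that interval, and $nn'=o(L)$. This gives $d\ge L/4$, contrary to (13). Thus $n'=n$ and the path is regular. ∎

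### I. Proof of Lemma 4.4

Let the letters of the long excursion occupy $(t_1,t_1+L]$. Let $\mathcal I$ be the intersection of this interval with $(2L,3L]$.

On $\mathcal I$, both the letters and the instructions have period $n$. The mismatches in $\mathcal I$ therefore form a union of residue classes, each with at least $0.8m$ elements. There is at least one such class, since otherwise the path would be solving. By (G3),

$$\sum_{t\in\mathcal I}\chi_t(\boldsymbol r)\,g(g/2-y_{t,1})\ge g^2m/5. \tag{14}$$

Let $j\in\{0,\dots,n-1\}$ be the residue of $t_1$ modulo $n$. Define $\boldsymbol r^*$ by three changes to this excursion:

- shorten the amplify phase by $j$ steps;
- replace the letters by $(\mathsf b^\circ)^m$;
- insert $j$ rest steps after the test.

The remainder of the path is unchanged. The original path can be recovered from $\boldsymbol r^*$, $j$ and its block, so the map is at most $n5^n$-to-one. We compare the terms of (11).

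*Prior and rest terms.* All letter-to-letter transitions have the same probability. These terms therefore change by $O(n)$.

*First output.* The new letters are aligned with the instructions, since $n$ divides $2L$. They have no mismatch in $(2L,3L]$. Outside that interval, every letter of either path is a mismatch. So, apart from $O(n)$ times at the two ends of the string, the only change is the removal of (14). By (G2), those times contribute $O(nL^{1/8})$.

*Second output.* Both tests have $\mu_2=0$. The new bracket is at most $\frac\theta2\ln V_0=O(n)$, by Lemma 4.1. The old bracket is at least $-L^{1/4}$.

*Third output.* The mean $\mu_3=O(L)$ is unchanged. The variance falls by $j$ and remains at least $L$. By (G2), the bracket increases by at most $O(n+L^{1/4})$.

Altogether,

$$H(\boldsymbol r^*)\le H(\boldsymbol r)-g^2m/5+O(nL^{1/4}).$$

Since $k\ge2$, we have $nL^{1/4}=n^{(k+5)/4}=o(m)$. ∎

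### J. Proof of Theorem 4.1

The chain in Section IV-B is irreducible and aperiodic. Lemma 4.2 gives mean-square stability.

Given a PARTITION instance, construct the input (8), simulate the observations, and run the supposed algorithm. Accept if the resulting path is solving. This procedure never accepts an instance without a solution.

It takes polynomial time because $T=4n^{k+1}$. Each scalar observation has a bounded density, so simulation with polynomially many digits reproduces the law of the rounded data to total variation error $o(1)$.

Suppose the instance has a solution and (G1)–(G3) hold.

Let $\beta<\infty$. There are at most $9^T$ paths of types. By Lemmas 4.3 and 4.4, either distribution in (3) gives the nonsolving paths a probability of at most

$$9^{4L}e^{-\beta\eta g^2L}+n5^ne^{-\beta g^2m/6}.$$

This tends to zero if $g$ was chosen with $\beta\eta g^2>4\ln9$.

Let $\beta=\infty$. The same lemmas show that every nonsolving path has $H\ge\min H+m$. Here $m=(T/4)^{k/(k+1)}>T^{1-\alpha}$ for large $n$. Every output that meets the requirement of b) is therefore solving.

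In each case the procedure accepts with probability at least $0.9-1/2-o(1)$. Repetition places PARTITION in RP, and so NP = RP. ∎

## References

[1] A. Doucet, A. Logothetis, and V. Krishnamurthy, "Stochastic sampling algorithms for state estimation of jump Markov linear systems," *IEEE Trans. Automat. Contr.*, vol. 45, 2000.

[2] H. Akashi and H. Kumamoto, "Random sampling approach to state estimation in switching environments," *Automatica*, vol. 13, 1977.

[3] C. Andrieu, A. Doucet, and R. Holenstein, "Particle Markov chain Monte Carlo methods," *J. R. Stat. Soc. B*, vol. 72, 2010.

[4] A. Bhathena, S. Fattahi, A. Gómez, and S. Küçükyavuz, "Solving convex quadratic optimization with indicators over structured graphs," arXiv:2603.02103, 2026.

[5] H. A. P. Blom and Y. Bar-Shalom, "The interacting multiple model algorithm for systems with Markovian switching coefficients," *IEEE Trans. Automat. Contr.*, vol. 33, 1988.

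[6] C. K. Carter and R. Kohn, "On Gibbs sampling for state space models," *Biometrika*, vol. 81, 1994.

[7] F. Cérou, P. Del Moral, and A. Guyader, "A nonasymptotic theorem for unnormalized Feynman–Kac particle models," *Ann. Inst. H. Poincaré Probab. Stat.*, vol. 47, 2011.

[8] R. Chen and J. S. Liu, "Mixture Kalman filters," *J. R. Stat. Soc. B*, vol. 62, 2000.

[9] R. Douc, E. Moulines, and J. Olsson, "Long-term stability of sequential Monte Carlo methods under verifiable conditions," *Ann. Appl. Probab.*, vol. 24, 2014.

[10] A. Doucet, N. J. Gordon, and V. Krishnamurthy, "Particle filters for state estimation of jump Markov linear systems," *IEEE Trans. Signal Processing*, vol. 49, 2001.

[11] M. R. Garey and D. S. Johnson, *Computers and Intractability*. San Francisco: Freeman, 1979.

[12] A. Gómez, S. Han, and L. Lozano, "Real-time solution of quadratic optimization problems with banded matrices and indicator variables," preprint, 2024.

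[13] J. Hou and G. Kramer, "Informational divergence approximations to product distributions," in *Proc. Canadian Workshop Inform. Theory*, 2013.

[14] J. H. Huggins and D. M. Roy, "Sequential Monte Carlo as approximate sampling: Bounds, adaptive resampling via ∞-ESS, and an application to particle Gibbs," *Bernoulli*, vol. 25, 2019.

[15] Y. Iba, "The Nishimori line and Bayesian statistics," *J. Phys. A*, vol. 32, 1999.

[16] U. Lerner and R. Parr, "Inference in hybrid networks: Theoretical limits and practical algorithms," in *Proc. Uncertainty in Artificial Intelligence*, 2001.

[17] F. Lindsten, R. Douc, and E. Moulines, "Uniform ergodicity of the particle Gibbs sampler," *Scand. J. Stat.*, vol. 42, 2015.

[18] R. B. Lyngsø and C. N. S. Pedersen, "The consensus string problem and the complexity of comparing hidden Markov models," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[19] M. S. Paterson, "Unsolvability in 3 × 3 matrices," *Stud. Appl. Math.*, vol. 49, 1970.

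[20] Z. Sun and S. S. Ge, *Switched Linear Systems: Control and Design*. London: Springer, 2005.

[21] J. K. Tugnait, "Detection and estimation for abruptly changing systems," *Automatica*, vol. 18, 1982.

[22] N. Whiteley, "Stability properties of some particle filters," *Ann. Appl. Probab.*, vol. 23, 2013.

[23] N. Whiteley, C. Andrieu, and A. Doucet, "Efficient Bayesian inference for switching state-space models using discrete particle Markov chain Monte Carlo methods," arXiv:1011.2437, 2010.
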